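\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\wh}{\widehat}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[A Nonincreasing Drift at Every Sampling Frequency]{Log-Concave Maximum Likelihood and the Estimation of a Nonincreasing Drift at Every Sampling Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the drift of an ergodic scalar diffusion with known volatility, assuming that the drift is nonincreasing and nothing about its smoothness. After a change of variable, we fit a log-concave density to the observed positions by maximum likelihood and take half of its score. This uses no tuning parameter and not even the order of the observations. From $n$ equispaced observations on $[0,T]$, the truncated $\mathbb L^1$-risk between two fixed quantiles of the invariant law is at most of order $T^{-1/3}+n^{-1/5}$, with no relation imposed between $n$ and $T$. For unit volatility we prove that this rate is minimax. More generally, we find the minimax rate for every compact set of observation times, and a weighted version of the estimator attains it. For $N$ independent copies on a fixed time interval, started at a given point and observed at $m\ge2$ equispaced times, a second estimator attains the rate $N^{-1/3}+(Nm)^{-1/5}$, which is again minimax for unit volatility. The main tool is a deterministic stability inequality for the score of the log-concave projection.
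\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{sec_intro}
Let $X$ solve the scalar equation
\begin{equation}\label{sde}
dX_t=a(X_t)dt+\sigma(X_t)dW_t,\quad t\ge0,
\end{equation}
driven by a Brownian motion $W$. We want to estimate $a$ on a compact interval $I_0$ of positive length, using a shape constraint in place of smoothness.

\begin{assumption}\label{ass}
The function $a:\R\to\R$ is nonincreasing. The function $\sigma$ is known and, for some $\Lambda\ge1$, it is $\Lambda$-Lipschitz with values in $[1/\Lambda,\Lambda]$.
\end{assumption}
\noindent
The drift may have jumps, flat pieces and arbitrary growth. Weak solutions exist because $\sigma$ is nondegenerate, and monotonicity gives non-explosion and pathwise uniqueness. Put
\begin{equation}\label{change}
\Psi(x)=\int_0^x\frac{dz}{\sigma(z)^2},\qquad Y_t=\Psi(X_t),\qquad
\varphi(y)={\rm const}+2\int_0^ya(\Psi^{-1}(z))dz.
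\end{equation}
The speed measure of $X$ is proportional to $\sigma^{-2}\exp(2\int a\sigma^{-2})dx$, so $Y$ is reversible with respect to $\rho(y)dy$, where $\rho=e^\varphi$. Hence \emph{the drift is nonincreasing exactly when $\rho$ is log-concave, and it is half the score $\varphi'$ of $\rho$, read at $\Psi(x)$}. If $a$ takes both signs, then $\rho$ is integrable and $X$ is ergodic. In this case we normalize $\rho$ to be a probability density and denote its variance by $\mathfrak v$.

\medskip\noindent
{\bf Observation schemes:} Fix $x_0\in I_0$. We study two schemes.
\begin{itemize}
\item[(S)] A single ergodic path, either stationary or started at $x_0$, is observed on a deterministic nonempty compact set $E\subset[0,\infty)$. The main examples are $E=[0,T]$ and $E=\{\Delta,2\Delta,\dots,n\Delta\}$ with $T=n\Delta$.
\item[(C)] $N$ independent copies started at $x_0$ are observed at the times $jT/m$, $j=1,\dots,m$. Here $T$ is fixed and ergodicity is not assumed.
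\end{itemize}

\smallskip\noindent
The estimation of a monotone drift was taken up by Marie \cite{M26}, which is our starting point. For continuously observed copies and a $C^1$ drift whose derivative is bounded and uniformly negative, he applies a smooth rearrangement in the manner of Dette et al.\ \cite{DNP06} to the Nadaraya--Watson estimator of Marie and Rosier \cite{MR23}. With three suitably chosen bandwidths, the $\mathbb L^1$-risk is at most of order $N^{-1/3}$. There the rate comes from smoothness, and monotonicity is imposed afterwards. The simulations of \cite{M26} use discrete observations, which its theorems do not cover. This leaves two questions. Can monotonicity replace both the smoothness and the bandwidths? And how does the best rate depend on the observation times?

For smooth drifts, high and low sampling frequencies are usually treated by different methods. Hoffmann \cite{H99} and Comte et al.\ \cite{CGCR07} regress the increments on the positions, which requires the step to tend to zero. The same holds for the discrete-time results on copies in Denis et al.\ \cite{DDM21} and \cite{MR23}; see Comte and Genon-Catalot \cite{CGC20} for continuous time. For a fixed step, Gobet et al.\ \cite{GHR04} obtain minimax rates for a reflected diffusion with both coefficients unknown, by a spectral method. Chorowski \cite{C18} gives an estimator of the volatility that is optimal in both regimes.

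\medskip\noindent
{\bf Estimator:} In Scheme (S), let $\mu$ be a probability measure on $E$. In the two main examples it is the uniform one. Put
\begin{equation}\label{estimator}
Q=\int\delta_{Y_t}\,\mu(dt),\qquad
\wh\varphi=\underset{\psi}{\rm argmax}\left\{\int\psi\,dQ-\int e^{\psi(y)}dy\right\},\qquad
\wh a_\mu=\frac12\wh\varphi'\circ\Psi,
\end{equation}
where $\psi$ ranges over the upper semicontinuous concave functions $\R\to[-\infty,\infty)$. We set $\wh\varphi'=+\infty$ to the left of the support of $Q$ and $\wh\varphi'=-\infty$ to its right, also when $Q$ is a point mass. The density $\wh\rho=e^{\wh\varphi}$ is the \emph{log-concave projection} of $Q$ of D\"umbgen et al.\ \cite{DSS11}. For equal weights it is the usual log-concave maximum likelihood estimator, computed as if the positions were independent. We prove that for equispaced observations
\[
\E\min\left\{1,\int_{I_0}|\wh a_\mu(x)-a(x)|dx\right\}\le C\left[\Big(\frac{\mathfrak v}{T}\Big)^{1/3}+n^{-1/5}\right],
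\]
where $C$ depends only on $\Lambda$ and on a lower bound for the invariant mass on each side of $I_0$. For $\sigma=1$ we prove a matching lower bound, and we determine the minimax rate for every set $E$ and in Scheme (C) with $m\ge2$.

Recovering a drift from the derivative of the invariant density goes back at least to Banon \cite{B78}. For independent data, the log-concave estimator is well understood. D\"umbgen and Rufibach \cite{DR09} give uniform rates. Balabdaoui et al.\ \cite{BRW09} give pointwise limit laws, including the rate $n^{-1/5}$ for the score under a curvature condition. Kim and Samworth \cite{KS16} prove the Hellinger rate $n^{-2/5}$ over all log-concave densities. Lewis et al.\ \cite{LFRXS25} study minimax estimation of the score itself, under quadratic loss.

Rates for the density do not give our result. Between two Lipschitz concave functions, an $\mathbb L^1$-distance $\epsilon$ only guarantees a distance of order $\sqrt\epsilon$ between the derivatives. This turns $n^{-2/5}$ into $n^{-1/5}$. But a path of length $T$ does not determine $\rho$ more precisely than $T^{-1/2}$, so this route stops at $T^{-1/4}$. One must show that the error of order $T^{-1/2}$, which varies slowly in space, is not amplified by the projection. This is the content of Theorem \ref{thm_stability}. Its proof tests the estimator against triangular functions attached to its knots, a device used in Groeneboom et al.\ \cite{GJW01} and \cite{DR09}. Our treatment of long affine pieces is related to the Marshall-type lemma of Kim et al.\ \cite{KGS18}.

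\medskip\noindent
Section \ref{sec_stability} contains the results on the log-concave projection, in which no diffusion appears. Section \ref{sec_drift} contains the results on the drift. All proofs are in Section \ref{sec_proofs}.

\medskip\noindent
{\bf Notations:}
\begin{itemize}
\item We identify a density with its measure and write $\nu(g)=\int g\,d\nu$. The scalar product and the norm of $\mathbb L^2(\rho)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to Lebesgue measure.
\item For $g\in\mathbb L^2(\rho)$, $\|g\|_{-1}$ is the supremum of $\langle g,v\rangle$ over the locally absolutely continuous $v\in\mathbb L^2(\rho)$ with $\|v'\|\le1$. If $g\rho=\Gamma'$ with $\Gamma$ Lipschitz and compactly supported, integration by parts gives
\begin{equation}\label{dual}
\|g\|_{-1}^2\le\int\Gamma(y)^2\rho(y)^{-1}dy.
\end{equation}
\item $J^{\delta}$ is the closed $\delta$-neighborhood of an interval $J$. The \emph{tent} on $[u,w]$ is the function $y\mapsto\min\{y-u,w-y\}_+$.
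\item The letters $c,C$ and the symbols $\lesssim$, $\asymp$ involve positive constants that depend only on the parameters named in the statement being proved.
\end{itemize}

\section{Stability of the score of the log-concave projection}\label{sec_stability}
In this section $\rho=e^\varphi$ is any positive log-concave probability density on $\R$ with mean $0$ and variance $1$, and $F$ is its distribution function. Fix $q\in(0,1/2)$ and write
\[
I(q)=[F^{-1}(q),F^{-1}(1-q)].
\]
For $h>0$, consider the overlapping cells $C_k=[kh,(k+2)h]$, $k\in\mathbb Z$, that are contained in $I(q/2)$. For a finite signed measure $\nu$ of total mass zero, with distribution function $G_\nu$, define
\[
\eta_k(\nu)=\frac1{h^2}\min_{\alpha,\beta\in\R}\int_{C_k}|G_\nu(y)-\alpha-\beta F(y)|dy
\]
and
\[
\mathcal D_h(\nu)=\sum_k\eta_k(\nu)+h^{-1/4}\|G_\nu\|_\infty+\|G_\nu\|_1.
\]
Both quantities are subadditive and absolutely homogeneous in $\nu$.

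\begin{theorem}\label{thm_stability}
There is a constant $C$, depending only on $q$, such that for every $h>0$ and every compactly supported probability measure $Q$, with $\wh\varphi$ defined from $Q$ as in \eqref{estimator},
\[
\min\left\{1,\int_{I(q)}|\wh\varphi'(y)-\varphi'(y)|dy\right\}\le C\,[h+\mathcal D_h(Q-\rho)].
\]
\end{theorem}
\noindent
When $Q$ is random, second moments suffice to control the right-hand side.

\begin{proposition}\label{prop_moment}
Let $h\in(0,1]$ and $A\ge1$, and let $Q$ be a random positive measure with deterministic total mass $\lambda\le1$. Assume that for every bounded measurable $g$ with $\rho(g)=0$,
\begin{equation}\label{variance}
\E(Q(g)^2)\le A\,(h^5\|g\|^2+h^3\|g\|_{-1}^2).
\end{equation}
Then $\E(\mathcal D_h(Q-\lambda\rho)^2)\le CAh^2$, where $C$ depends only on $q$.
\end{proposition}

\begin{remark}\label{rem_stability}
Two features of these bounds matter below.
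\begin{enumerate}
\item The free coefficient $\beta$ makes $\eta_k$ blind to a constant relative error on the cell $C_k$. If $Q=f\rho$ with $f$ absolutely continuous, then $\sum_k\eta_k(Q-\rho)\lesssim\int_{I(q/2)}|f'|$ for every $h$. A slowly varying error is thus charged at its own size, and no square root is taken.
\item The first term in \eqref{variance} is the variance for $h^{-5}$ independent observations. The second has the order of the variance for a continuous record of length $h^{-3}$.
\end{enumerate}
\end{remark}

\section{Risk bounds and minimax rates for the drift}\label{sec_drift}
The risk of an estimator $\wh a$ is
\[
\mathcal R(\wh a,a)=\E_a\min\left\{1,\int_{I_0}|\wh a(x)-a(x)|dx\right\}.
\]
The truncation accounts for the event that the data do not surround $I_0$. If a bound $|a|\le M$ on $I_0$ is known, clipping the estimator at $\pm M$ gives all our upper bounds for the untruncated risk, with constants depending also on $M$. We begin with Scheme (S).

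\begin{theorem}\label{thm_upper}
Consider Scheme (S) under Assumption \ref{ass}. Suppose that the invariant law of $X$ gives mass at least $q>0$ to each side of $I_0$. If $h>0$ satisfies
\begin{equation}\label{spread}
\mu([t,t+\mathfrak vh^2))\le h^5\quad\text{for every }t\ge0,
\end{equation}
then $\mathcal R(\wh a_\mu,a)\le Ch$, where $C$ depends only on $q$ and $\Lambda$. In particular, for equal weights on $\{\Delta,\dots,n\Delta\}$, every $n\ge1$ and every $\Delta>0$,
\[
\mathcal R(\wh a_\mu,a)\lesssim\Big(\frac{\mathfrak v}{n\Delta}\Big)^{1/3}+n^{-1/5}.
\]
For the uniform measure on $[0,T]$, $\mathcal R(\wh a_\mu,a)\lesssim(\mathfrak v/T)^{1/3}$.
\end{theorem}
\noindent
The minimax rate for a general set of times depends on a single number:
\[
n(E)=\max\{k\ge1: E\text{ contains $k$ points at mutual distances at least }k^{-2/5}\}.
\]
Let $\mu_E$ be the uniform measure on $n(E)$ such points. It depends on $E$ only. Let $\mathcal A(q,V)$ be the class of drifts as in Theorem \ref{thm_upper} with $\mathfrak v\le V$. Our lower bounds hold on the much smaller class
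\[
\mathcal L=\{a\in C^\infty(\R): -3/2\le a'\le-1/2,\ a(x)=-x\text{ for }x\notin I_0\},
\]
whose members satisfy the assumptions of \cite{M26}. It is contained in $\mathcal A(q,V)$ when $q$ is small enough and $V$ is large enough.

\begin{theorem}\label{thm_minimax}
Consider Scheme (S) under Assumption \ref{ass}, with any nonempty compact set $E$. Then
\[
\sup_{a\in\mathcal A(q,V)}\mathcal R(\wh a_{\mu_E},a)\le C\,n(E)^{-1/5},
\]
where $C$ depends only on $q$, $V$ and $\Lambda$. If $\sigma=1$, then
\[
\inf_{\wh a}\sup_{a\in\mathcal L}\mathcal R(\wh a,a)\ge c\,n(E)^{-1/5},
\]
where the infimum is over all estimators based on $(t,X_t)_{t\in E}$, and $c>0$ depends only on $I_0$.
\end{theorem}

\begin{remark}\label{rem_minimax}
Take $\sigma=1$ and $\mathcal A(q,V)\supset\mathcal L$.
\begin{enumerate}
\item For an equispaced grid with $T=n\Delta\ge1$, one has $n(E)\asymp\min\{n,T^{5/3}\}$. So the minimax rate is $T^{-1/3}+n^{-1/5}$, and the equally weighted estimator attains it without knowing $\Delta$ or the order of the observations. The continuous-time rate $T^{-1/3}$ is retained if and only if $\Delta\lesssim T^{-2/3}$.
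\item If $E=\bigcup_{j=1}^n[2j,2j+b]$ consists of $n$ bursts of duration $b\le1$, the rate is $\min\{n^{-1/5},(nb)^{-1/3}\}$. A burst shorter than $n^{-2/5}$ is worth no more than a single measurement, up to a constant.
\item If each burst is replaced by a translate of the ternary Cantor set, of dimension $d=\log2/\log3$, the rate is $n^{-1/(5-2d)}$.
\end{enumerate}
\end{remark}
\noindent
We turn to the copies of \cite{M26}. They never reach equilibrium, so the score of their pooled law is not $\varphi'$. Reversibility still lets us remove the difference, at no cost in the rate. Let $\mathcal B(M)$ be the class of nonincreasing drifts with $|a|\le M$ at every point within distance $1$ of $I_0$. It contains $\mathcal L$ when $M$ is large enough.

\begin{theorem}\label{thm_copies}
Consider Scheme (C) under Assumption \ref{ass}, with $N\ge2$ and $m\ge2$. There is a nonincreasing estimator $\widetilde a$, constructed in Section \ref{sec_copies}, such that
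\[
\sup_{a\in\mathcal B(M)}\mathcal R(\widetilde a,a)\le C\,[N^{-1/3}+(Nm)^{-1/5}],
\]
where $C$ depends only on $M$, $\Lambda$, $T$ and $I_0$. If $\sigma=1$, then
\[
\inf_{\wh a}\sup_{a\in\mathcal L}\mathcal R(\wh a,a)\ge c\,[N^{-1/3}+(Nm)^{-1/5}],
\]
where $c>0$ depends only on $T$ and $I_0$.
\end{theorem}

\begin{remark}\label{rem_copies}
We compare these results with \cite{M26} and note their limits.
\begin{enumerate}
\item For $\sigma=1$, the rate $N^{-1/3}$ of \cite{M26} survives discretization if and only if $m\gtrsim N^{2/3}$, and it needs no smoothness. Two measurements per copy already give $N^{-1/5}$.
\item A smooth strictly decreasing version costs nothing in the rate. Clip the estimator, convolve it with a smooth probability density supported in $[-h,h]$, and subtract $hx$, where $h$ is the rate. A bounded monotone function moves by $O(h)$ in $\mathbb L^1(I_0)$ under these operations.
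\item Unlike $\wh a_\mu$, the estimator $\widetilde a$ uses a mesh and clipping levels. They are determined by $N$, $m$ and the constants of the class.
\item With a continuous record, the quadratic variation reveals $\sigma$ on the range of the path, which is all that \eqref{estimator} needs. With discrete data, knowing $\sigma$ is a real restriction. We do not treat an unknown $\sigma$, or the case $m=1$.
\end{enumerate}
\end{remark}

\section{Proofs}\label{sec_proofs}

\subsection{Proof of Theorem \ref{thm_stability}}
Write $I=I(q)=[l,r]$, $I'=I(q/2)$ and $\delta=q/16$. Let $G$ be the distribution function of $Q$, and put $Z=G-F$, $\eta_k=\eta_k(Q-\rho)$ and $\eta=\sum_k\eta_k$. We may assume that $h+\mathcal D_h(Q-\rho)$ is below a small constant depending on $q$, since otherwise there is nothing to prove. In particular $h\le\delta$, $I'\subset(-h^{-1/4},h^{-1/4})$, and $Q$ is not a point mass. Let $\wh F$ be the distribution function of $\wh\rho=e^{\wh\varphi}$. We use the following known facts.
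\begin{itemize}
\item A log-concave density with mean $0$ and variance $1$ satisfies $\rho\le1$, $\rho(y)\le Ce^{-c|y|}$ and $\rho\ge c\min\{F,1-F\}$, with numerical constants (\cite{LV07}, Section 5, and \cite{Bo99}). So $I^{8\delta}\subset I'$, and $I(q/8)$ lies in a bounded set depending only on $q$.
\item The support of the probability density $\wh\rho$ is the convex hull of the support of $Q$. Call \emph{knots} its two endpoints and the interior points near which $\wh\varphi$ is not affine. They form a closed set. By \cite{DSS11}, Theorems 2.2 and 2.7,
\begin{equation}\label{char}
H(x):=\int_{-\infty}^x(G-\wh F)\ge0\ \text{ for all $x$},\qquad H(t)=0\ \text{ at every knot $t$}.
\end{equation}
As $H$ is minimal at a knot $t$, we have $G(t-)\le\wh F(t)\le G(t)$.
\item The Hellinger distance between the log-concave projections of two nondegenerate laws with finite mean is at most $C(d/\epsilon)^{1/4}$, where $d$ is their $1$-Wasserstein distance and $\epsilon$ is the larger of their mean absolute deviations (Barber and Samworth \cite{BS21}). Here this gives $\|\wh\rho-\rho\|_1\lesssim\|Z\|_1^{1/4}$.
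\end{itemize}
Apart from $Z$, the data enter only through the next lemma, proved in Section \ref{sec_tent}. For an interval $J$, let $\eta(J)$ be the sum of the $\eta_k$ over the cells $C_k$ that meet $J$.

\begin{lemma}\label{lem_tent}
For every compact interval $J\subset I^{5\delta}$ there is a number $\beta_J$ such that every tent $g$ on a subinterval of $J$ of length at least $h$ satisfies
\[
|Q(g)-\beta_J\rho(g)|\lesssim\eta(J)\rho(g).
\]
\end{lemma}

\noindent
{\bf Step 1: rough bounds.} We may assume $\|\wh\rho-\rho\|_1\le q/16$. Then $\wh\rho$ gives mass at least $q/16$ to each component of $I(q/8)\setminus I(q/4)$, so it exceeds a constant $c$ somewhere in each. By log-concavity, $\wh\rho\ge c$ on $I(q/4)$, an interval of length at least $3/4$. As $\wh\rho$ is log-concave with integral one, it follows that
\begin{equation}\label{envelope}
\wh\rho(y)\le Ce^{-c|y|},\quad y\in\R.
\end{equation}
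The concave functions $\varphi$ and $\wh\varphi$ are therefore bounded on $I(q/4)$, and their monotone derivatives are bounded on $I'$. Hence
\[
R=\wh\rho/\rho=e^{\wh\varphi-\varphi}
\]
is Lipschitz on $I'$ with $R\asymp1$ there, and the measure $\omega=dy+|R''|+|\rho''|+|\wh\rho''|$ has mass $\lesssim1$ on the interior of $I'$. Since $|\wh\varphi'-\varphi'|=|R'|/R$, it suffices to bound $\int_I|R'|$. Note that \emph{$R$ is convex between consecutive knots}, because $\wh\varphi-\varphi$ is convex there. Put
\[
e(J)=\eta(J)+h\,\omega(J).
\]

\noindent
{\bf Step 2: the value at a knot.} If $g$ is the tent on $[u,w]$, then
\begin{equation}\label{tent}
Q(g)-\wh\rho(g)=H(u)+H(w)-2H\Big(\frac{u+w}2\Big).
\end{equation}
Let $t$ be a knot with $[t-h,t+h]\subset J\subset I^{5\delta}$, and let $g$ be the tent on $[t-h,t+h]$. By \eqref{char}, \eqref{tent} and Lemma \ref{lem_tent},
\[
\wh\rho(g)\le Q(g)\le(\beta_J+C\eta(J))\rho(g).
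\]
By the symmetry of $g$, $|h^{-2}f(g)-f(t)|\le h\,\omega(J)$ for both $f=\rho$ and $f=\wh\rho$. Therefore
\begin{equation}\label{knot}
R(t)\le\beta_J+Ce(J).
\end{equation}

\noindent
{\bf Step 3: inner blocks.} Let $s_0$ be the largest knot in $(-\infty,l]$. As long as $s_i<r$, let $s_{i+1}$ be the smallest knot in $[s_i+h,\infty)$. These knots exist because the support of $\wh\rho$ contains $I'$. The \emph{blocks} $[s_i,s_{i+1}]$ cover $I$ and have length at least $h$. Each meets $I$, and all but the first and the last lie in $I$.

Consider a block contained in $I^{4\delta}$, and let $J$ be its $h$-neighborhood. Within $(s_i,s_{i+1})$, the negative part $(R'')^-$ of $R''$ is carried by $(s_i,s_i+h]$. So on the block, the function
\[
R_0(y)=\int_{(s_i,s_{i+1})}(z-y)_+\,(R'')^-(dz)
\]
is monotone with values in $[0,h\,\omega(J)]$, and $R+R_0$ is convex. By \eqref{knot}, for a large enough constant $C$, the concave function
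\[
D=\beta_J+Ce(J)-R-R_0
\]
is nonnegative at $s_i$ and $s_{i+1}$, hence on the whole block.

Let $g$ be the tent on the block. Both ends are knots, so \eqref{char}, \eqref{tent} and Lemma \ref{lem_tent} give
\[
\rho(Rg)=\wh\rho(g)\ge Q(g)\ge(\beta_J-C\eta(J))\rho(g).
\]
Thus $\rho(Dg)\lesssim e(J)\rho(g)$. On the middle half of the block, which carries a fixed fraction of the mass of $g\rho$, the nonnegative concave function $D$ is at least a quarter of its maximum. Hence $\max D\lesssim e(J)$, and
\[
\int_{s_i}^{s_{i+1}}|R'|\le2\max D+h\,\omega(J)\lesssim e(J).
\]
Each point and each cell $C_k$ meets a bounded number of the intervals $J$. So the blocks contained in $I^{4\delta}$ contribute at most $C(\eta+h)$ to $\int_I|R'|$ in total.

\medskip\noindent
{\bf Step 4: outer blocks.} At most two blocks are not contained in $I^{4\delta}$. Each is the union of an interval of length at most $h$, which contributes $O(h)$ to $\int_I|R'|$, and of an interval $[t_1,t_2]\not\subset I^{3\delta}$ between consecutive knots. We may assume that $[t_1,t_2]$ meets $I$. Then the slope of $\wh\varphi$ on $[t_1,t_2]$ is bounded, by Step 1. Put
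\[
L=h^{-1/4},\qquad B=L\|Z\|_\infty+\|Z\|_1+h,\qquad p(y)=\min\{1,y-t_1,t_2-y\}_+.
\]
We first show that
\begin{equation}\label{outer}
\int p\,|\wh\rho-\rho|\lesssim B.
\end{equation}
The positive part of the measure $p''$ is carried by the knots $t_1,t_2$. So $Q(p)-\wh\rho(p)=\int H\,p''(dy)\le0$, which gives $\int p(\wh\rho-\rho)\ge-\|Z\|_1$. It remains to bound $\int p(\wh\rho-\rho)_+$.

By convexity, up to a point, $\{R>1\}\cap(t_1,t_2)$ is covered by two possibly empty intervals $(t_1,u_1)$ and $(u_2,t_2)$ on which $R\ge1$, with $R$ nonincreasing on the first and nondecreasing on the second. We treat the second one; the first is symmetric. By \eqref{envelope}, the complement of $[-L,L]$ contributes $O(h)$. So we may assume $u_2<\min\{L,t_2\}$ and integrate from $u=\max\{u_2,-L\}$ only.

Let $U=\wh F-F$. Since $t_2$ is a knot, $|U(t_2)|\le\min\{\|Z\|_\infty,Ce^{-c|t_2|}\}$. Distinguishing $|t_2|\le L$ from $|t_2|>L$, we get $(t_2-u)|U(t_2)|\lesssim B$. Integration by parts, with $U=Z-H'$ and \eqref{char}, gives
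\begin{equation}\label{ramp}
\int_u^{t_2}(y-u)(\wh\rho-\rho)(y)dy=(t_2-u)U(t_2)-\int_u^{t_2}Z-H(u)\le CB.
\end{equation}
Let $\ell=\min\{1,(t_2-u)/2\}$. On $[u+\ell,t_2]$ we have $p(y)\le y-u$. For $y\in[u,u+\ell]$ we have $p(y)\le2\ell\le2(y+\ell-u)$ and
\[
(\wh\rho-\rho)(y)=\wh\rho(y)\Big(1-\frac1{R(y)}\Big)\lesssim(\wh\rho-\rho)(y+\ell),
\]
because $R$ is nondecreasing and $\wh\varphi$ has bounded slope. So $\int_u^{t_2}p(\wh\rho-\rho)$ is at most a constant times the left-hand side of \eqref{ramp}. This proves \eqref{outer}.

The interval $J=[t_1,t_2]\cap I^{3\delta}$ has length at least $3\delta$. Remove a piece of length $\delta$ from each of its ends and call the rest $J_*$. By \eqref{outer}, $\int_{J_*}|R-1|\lesssim B$. So the first, third and last fifths of $J_*$ each contain a point where $|R-1|\lesssim B$. A convex function lies above each secant outside the corresponding chord. Using the two secants through adjacent pairs of these points, we get $R\ge1-CB$ on $J$.

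Next we find $y_2\in J$ with $y_2\ge\min\{t_2,r\}$ and $R(y_2)\le1+C(B+\eta)$. If $t_2>r+3\delta$, then $[r+\delta,r+2\delta]\subset J_*$ contains such a point. Otherwise take $y_2=t_2$ and apply \eqref{knot} with the interval $I^{4\delta}$. The number $\beta$ attached to this interval satisfies $|\beta-1|\lesssim\eta+\|Z\|_1$, by Lemma \ref{lem_tent} for the tent on $I$. In the same way we find $y_1\in J$ with $y_1\le\max\{t_1,l\}$ and the same bound on $R(y_1)$.

On $[y_1,y_2]\supset[t_1,t_2]\cap I$, the function $R$ is convex and $|R-1|\lesssim B+\eta$. Its total variation there is therefore $\lesssim B+\eta=h+\mathcal D_h(Q-\rho)$. With Step 3, this proves the theorem. \qed

\subsubsection{Proof of Lemma \ref{lem_tent}}\label{sec_tent}
All cells that meet $J$ lie in $I^{7\delta}\subset I'$. Choose $\alpha_k,\beta_k$ with $\int_{C_k}|G-\alpha_k-\beta_kF|=h^2\eta_k$. The interval $C_k\cap C_{k+1}$ has length $h$ and $F'\ge c$ on it, so
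\[
h^2|\beta_k-\beta_{k+1}|\lesssim\int_{C_k\cap C_{k+1}}|\alpha_k-\alpha_{k+1}+(\beta_k-\beta_{k+1})F|\le h^2(\eta_k+\eta_{k+1}).
\]
Take for $\beta_J$ any $\beta_k$ whose cell meets $J$. All the others are then within $C\eta(J)$ of it.

Let $\chi_k$ be $h^{-1}$ times the tent on $C_k$. These functions sum to one on $J$. Since $\|g'\|_\infty\le2\|g\|_\infty/h$,
\[
|Q(g\chi_k)-\beta_k\rho(g\chi_k)|=\left|\int_{C_k}(g\chi_k)'(G-\alpha_k-\beta_kF)\right|\le3h\|g\|_\infty\eta_k.
\]
Sum over $k$ and use $h\|g\|_\infty\lesssim\rho(g)$. \qed

\subsection{Proof of Proposition \ref{prop_moment}}
Let $\nu=Q-\lambda\rho$. On a cell $C_k=[u,w]$, choose $\alpha,\beta$ so that $G_\nu-\alpha-\beta F$ vanishes at $u$ and $w$. For $x\in C_k$,
\[
(G_\nu-\alpha-\beta F)(x)=Q(g_x),\qquad g_x=\mathbf 1_{(u,x]}-\frac{F(x)-F(u)}{F(w)-F(u)}\mathbf 1_{(u,w]}.
\]
Here $\rho(g_x)=0$ and $\|g_x\|^2\lesssim h$. The primitive of $g_x\rho$ is supported in $C_k$ and is $O(h)$, so $\|g_x\|_{-1}^2\lesssim h^3$ by \eqref{dual}. Hence $\E(Q(g_x)^2)\lesssim Ah^6$. By Minkowski's inequality, $\eta_k(\nu)$ has $\mathbb L^2(\mathbb P)$-norm $\lesssim\sqrt Ah^2$. There are $O(1/h)$ cells, so $\sum_k\eta_k(\nu)$ has norm $\lesssim\sqrt Ah$.

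A log-concave law of variance one satisfies the Poincar\'e inequality ${\rm var}_\rho(v)\le12\|v'\|^2$ (Bobkov \cite{Bo99}). So $\|g\|_{-1}^2\le12\|g\|^2$ when $\rho(g)=0$, and \eqref{variance} gives, for every interval $J$,
\[
\E(\nu(J)^2)\lesssim Ah^3\rho(J)(1-\rho(J)).
\]
Since $\int\sqrt{F(1-F)}\lesssim1$, the variable $\|G_\nu\|_1$ has norm $\lesssim\sqrt Ah^{3/2}$.

Finally, split $\R$ into $2^j$ intervals of equal $\rho$-mass, and let $M_j$ be the largest value of $|\nu(J)|$ among them. Bounding $M_j^2$ by the sum of the squares gives $\E(M_j^2)\lesssim Ah^3$. By binary expansion and the positivity of $Q$ and $\rho$, $\|G_\nu\|_\infty\le M_1+\dots+M_j+2^{-j}$. With $2^{-j}\asymp h^2$, the variable $h^{-1/4}\|G_\nu\|_\infty$ has norm $\lesssim\sqrt Ah^{5/4}\log(2/h)\lesssim\sqrt Ah$. \qed

\subsection{Proof of Theorem \ref{thm_upper}}
The semigroup $(P_t)$ of $Y$ is self-adjoint on $\mathbb L^2(\rho)$. With $\kappa=\sigma^{-2}\circ\Psi^{-1}\in[\Lambda^{-2},\Lambda^2]$, its generator and its Dirichlet form are
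\[
\mathcal Gv=\frac{(\kappa\rho v')'}{2\rho}\quad\text{and}\quad\mathcal E(v)=\frac12\int\kappa\,(v')^2\rho.
\]
We need two consequences of the spectral theorem. Neither requires $\rho$ to be integrable. First, $c_g(t)=\langle g,P_tg\rangle$ is nonnegative and nonincreasing, and
\[
\int_0^\infty c_g(t)dt=\sup_v\{2\langle g,v\rangle-\mathcal E(v)\}\le2\Lambda^2\|g\|_{-1}^2.
\]
Hence, for every $s>0$,
\begin{equation}\label{covsum}
\sum_{j\ge0}c_g(js)\le\|g\|^2+\frac{2\Lambda^2}s\|g\|_{-1}^2.
\end{equation}
Second, $\mathcal E(P_tf)\le\|f\|^2/t$. On an interval of length at least $c$ on which $\rho\ge c$, one has $\sup v^2\lesssim\|v\|^2+\|v\|\,\|v'\|$. So for $y$ in such an interval,
\begin{equation}\label{sobolev}
|P_tf(y)|^2\lesssim(1+t^{-1/2})\|f\|^2.
\end{equation}

\noindent
{\bf Standardization.} We may assume $h\le1$. Replace $Y_t$ by $(Y_{\mathfrak vt}-\overline y)/\sqrt{\mathfrak v}$, where $\overline y$ is the mean of $\rho$. The generator keeps its form, with the same bounds on $\kappa$. The log-concave projection is affine equivariant, so $\int_{I(q)}|\wh\varphi'-\varphi'|$ does not change. Moreover,
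\[
\int_{I_0}|\wh a_\mu-a|\le\frac{\Lambda^2}2\int_{I(q)}|\wh\varphi'-\varphi'|.
\]
We may thus assume that $\rho$ has mean $0$ and variance $1$, and that $\mu([t,t+h^2))\le h^5$ for all $t$. By Theorem \ref{thm_stability}, it suffices to prove $\E(\mathcal D_h(Q-\rho))\lesssim h$.

\medskip\noindent
{\bf Stationary start.} For bounded $g$ with $\rho(g)=0$,
\[
\E(Q(g)^2)=\iint c_g(|t-s|)\mu(ds)\mu(dt)\le2h^5\sum_{j\ge0}c_g(jh^2).
\]
By \eqref{covsum}, condition \eqref{variance} holds with $A=4\Lambda^2$, and Proposition \ref{prop_moment} applies. The same argument works when $\mu$ has mass less than one.

\medskip\noindent
{\bf Start at a point $y_0\in I(q)$.} Write $Q-\rho=\nu_0+\nu_1$, where $\nu_0$ and $\nu_1$ are the integrals of $(\delta_{Y_t}-\rho)\mu(dt)$ over $[0,1)$ and $[1,\infty)$. By \eqref{sobolev}, the law of $Y_1$ has a density with respect to $\rho$ whose $\mathbb L^2(\rho)$-norm is $\lesssim1$. The Markov property, the Cauchy--Schwarz inequality and the stationary case give
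\[
\E_{y_0}(\mathcal D_h(\nu_1))\lesssim\E_\rho(\mathcal D_h(\nu_1)^2)^{1/2}\lesssim h.
\]
Next, $\eta_k(\delta_y-\rho)$ vanishes unless $y\in C_k$, and it is at most $2/h$. So $\mathcal D_h(\delta_y-\rho)\lesssim h^{-1}+|y|$. A scalar diffusion is stochastically increasing in its starting point, and $\rho$ gives mass at least $q$ to each side of $y_0$. Treating the positive and negative parts of $Y_t$ separately, we get $\E_{y_0}|Y_t|\le q^{-1}\E_\rho|Y_t|\le q^{-1}$. Since $\mu([0,1))\le2h^3$, we conclude that $\E_{y_0}(\mathcal D_h(\nu_0))\lesssim h^2$.

\medskip\noindent
{\bf The two examples.} For the grid, $\mu([t,t+\mathfrak vh^2))\le1/n+\mathfrak vh^2/T$, so $h=\max\{(2/n)^{1/5},(2\mathfrak v/T)^{1/3}\}$ satisfies \eqref{spread}. For the continuous record, take $h=(\mathfrak v/T)^{1/3}$. \qed

\subsection{Proof of Theorem \ref{thm_minimax}}
Let $h_0=n(E)^{-1/5}$ and $h=(1+V)h_0$. The atoms of $\mu_E$ have mass $h_0^5$ and are at least $h_0^2$ apart. Hence
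\[
\mu_E([t,t+\mathfrak vh^2))\le(1+V(1+V)^2)h_0^5\le h^5,
\]
and Theorem \ref{thm_upper} gives the upper bound. The lower bound follows from the next lemma, proved in Section \ref{sec_lower}. We state it for several paths because it also serves for Scheme (C).

\begin{lemma}\label{lem_lower}
Let $\sigma=1$, $h\in(0,1]$ and $A\ge1$. Finitely many independent paths are observed, each stationary or started at $x_0$. Suppose that the observation times of each path can be covered by closed intervals of length $h^2$, using at most $Ah^{-5}$ intervals over all paths. Then $\inf_{\wh a}\sup_{a\in\mathcal L}\mathcal R(\wh a,a)\ge ch$, where $c>0$ depends only on $A$ and $I_0$.
\end{lemma}
\noindent
Take $h=(n(E)+1)^{-1/5}$, $t_1=\min E$ and $t_{j+1}=\min(E\cap[t_j+h^2,\infty))$ as long as this set is nonempty. By the maximality of $n(E)$, the sequence has at most $n(E)$ terms. The intervals $[t_j,t_j+h^2]$ cover $E$, so Lemma \ref{lem_lower} applies with $A=1$. \qed

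\subsubsection{Proof of Lemma \ref{lem_lower}}\label{sec_lower}
Decreasing $h$ preserves the hypothesis with $2A$ in place of $A$. So we may assume that $K=\lfloor|I_0|/h\rfloor\ge8$. Fix a nonzero $\zeta\in C_c^\infty((0,1))$ whose derivatives of orders $0$ to $3$ are bounded by one. For $\gamma\in(0,1/2]$ and $\theta\in\{0,1\}^K$, put
\[
\Gamma(x)=\gamma h^3\sum_{j=0}^{K-1}\theta_j\,\zeta\Big(\frac{x-\min I_0}h-j\Big),\qquad b=\Gamma'',\qquad a_\theta(x)=-x+b(x).
\]
Then $a_\theta\in\mathcal L$, $|\Gamma|\le\gamma h^3$, $|\Gamma'|\le\gamma h^2$ and $|b|\le\gamma h$.

Fix a starting point $x$. Let $g_t$ be the density of the law of $X_t$ under $a_\theta$ with respect to its law under the Ornstein--Uhlenbeck drift $a_0$. Expectations below are under $a_0$. Put $d(t)=\E((g_t(X_t)-1)^2)^{1/2}$. We claim that, for $\gamma$ small enough,
\begin{equation}\label{chi}
d(\Delta)\lesssim\gamma h^2\quad\text{uniformly in $x\in\R$ and $\Delta>0$.}
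\end{equation}

\noindent
{\bf The case $\Delta\le1$.} Let $M_t=\int_0^tb(X_s)dW_s$, and let $\mathcal Z$ be its stochastic exponential. By Girsanov's theorem, $g_\Delta(X_\Delta)=\E(\mathcal Z_\Delta|X_\Delta)$. The variable
\[
\mathcal Z_\Delta-1-M_\Delta=\int_0^\Delta(\mathcal Z_t-1)b(X_t)dW_t
\]
has second moment at most $\gamma^2h^2(e^{\gamma^2h^2}-1)\lesssim\gamma^4h^4$. So it suffices to bound $\E(M_\Delta|X_\Delta)$ in $\mathbb L^2$.

Let $\xi_t$ be the standardization of the Gaussian variable $X_t$, whose variance is $v_t\asymp t$. Then $\xi_\Delta=\int_0^\Delta k(t)dW_t$, where $k(t)$ is proportional to $e^t$ and $k(t)\asymp\Delta^{-1/2}$. The correlation $r_t$ between $\xi_t$ and $\xi_\Delta$ satisfies $1-r_t^2=\int_t^\Delta k^2\asymp(\Delta-t)/\Delta$. Let $(\mathsf e_j)_{j\ge0}$ be the orthonormal Hermite polynomials. We have $\E(M_\Delta)=0$, and Gaussian integration by parts with Mehler's formula gives
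\[
\E(M_\Delta\mathsf e_{j+1}(\xi_\Delta))=\sqrt{j+1}\int_0^\Delta k(t)\,r_t^j\,b_j(t)dt,\qquad b_j(t)=\E(b(X_t)\mathsf e_j(\xi_t)).
\]
Two more integrations by parts give
\[
b_j(t)=v_t^{-1}\sqrt{(j+1)(j+2)}\;\E(\Gamma(X_t)\mathsf e_{j+2}(\xi_t)).
\]
Apply Bessel's inequality to each expression for $b_j(t)$, and use $\sup_j(j+1)^ir^{2j}\lesssim(1-r^2)^{-i}$ for $i=1,3$. By Minkowski's inequality,
\begin{align*}
\E(\E(M_\Delta|X_\Delta)^2)^{1/2}
&\lesssim\gamma h\int_0^\Delta\frac1{\sqrt{\Delta-t}}\min\left\{1,\frac{h^2\Delta}{t(\Delta-t)}\right\}dt\\
&\le2\gamma h\int_0^\infty\frac1{\sqrt u}\min\left\{1,\frac{2h^2}u\right\}du\lesssim\gamma h^2,
\end{align*}
where we substituted $u=\min\{t,\Delta-t\}$.

\medskip\noindent
{\bf The case $\Delta>1$.} Let $\ell(y,z)$ be the ratio of the transition densities over one unit of time. Then
\[
g_{t+1}(X_{t+1})-1=\E\big(g_t(X_t)-1\,\big|\,X_{t+1}\big)+\E\big(g_t(X_t)(\ell(X_t,X_{t+1})-1)\,\big|\,X_{t+1}\big).
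\]
The Gaussian pair $(X_t,X_{t+1})$ has correlation in $[0,e^{-1}]$, so by Mehler's formula the first term has norm at most $e^{-1}d(t)$. Conditioning on $X_t$ and using the first case, the second term has norm at most $C\gamma h^2(1+d(t))$. If $C\gamma\le1/2$, then $d(t+1)\le(e^{-1}+1/2)d(t)+C\gamma h^2$. This proves \eqref{chi} by induction.

\medskip\noindent
{\bf Conclusion.} Reveal each path on the whole union of its covering intervals, and call $\mathbb P_\theta$ the law of these data. The unions have at most $Ah^{-5}$ components in all, of total length at most $Ah^{-3}$. We apply the chain rule for the Kullback--Leibler divergence and the Markov property.

By \eqref{chi}, the position at the left end of a component contributes $O(\gamma^2h^4)$. The same holds for the first position of a stationary path, because the ratio of the invariant densities is proportional to $e^{2\Gamma'}$. Inside the components, Girsanov's theorem gives at most $\gamma^2h^2/2$ per unit of time. Therefore
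\[
{\rm KL}(\mathbb P_\theta,\mathbb P_0)\lesssim\gamma^2h^{-1}\lesssim\gamma^2K.
\]
By the Varshamov--Gilbert lemma, there are at least $2^{K/8}$ nonzero values of $\theta$ that differ from $0$ and from each other in at least $K/8$ places. The corresponding drifts are at mutual $\mathbb L^1(I_0)$-distances at least $\gamma h^2\|\zeta''\|_1K/8\gtrsim\gamma h$. For a small fixed $\gamma$, Fano's method (\cite{T09}, Lemma 2.9 and Theorem 2.5) gives the result. \qed

\subsection{Proof of Theorem \ref{thm_copies}}\label{sec_copies}
Let $h=\max\{N^{-1/3},(Nm)^{-1/5}\}$, so that
\begin{equation}\label{sizes}
1/N\le h^3\quad\text{and}\quad1/(Nm)\le h^5,
\end{equation}
with equality in at least one of the two. The observation times can be covered by $N\min\{m,(T+1)h^{-2}\}\le(T+1)h^{-5}$ intervals of length $h^2$. So the lower bound follows from Lemma \ref{lem_lower}.

For the upper bound, put $J=\Psi(I_0)$ and $y_0=\Psi(x_0)$, and normalize $\varphi$ by $\varphi(y_0)=0$. On a fixed neighborhood of $J$ we have $\rho\asymp1$ and $|\varphi'|\le2M$. Let $k_t(y,z)$ be the symmetric transition density of $Y$ with respect to $\rho$, and put $u_t=k_t(y_0,\cdot)$. The following estimates are proved in Section \ref{sec_kernel}.

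\begin{lemma}\label{lem_kernel}
Uniformly over $a\in\mathcal B(M)$ and $y,z\in J$:
\begin{enumerate}
\item For $0<t\le T$, $\|k_t(y,\cdot)\|^2+k_t(y,z)\lesssim t^{-1/2}$.
\item For $T/8\le t\le T$, $k_t(y,z)\gtrsim1$.
\item For $T/8\le t\le T$ and $f\in\mathbb L^2(\rho)$, the function $P_tf$ and its first two weak derivatives are bounded on $J$ by $C\|f\|$.
\end{enumerate}
\end{lemma}
\noindent
Let $\mathcal T$ be the set of observation times in $[T/4,T/2]$, and let $\tau=\lceil m/2\rceil T/m$. Since $m\ge2$, we have $|\mathcal T|\asymp m$. For $s,t\in\mathcal T$, the time $t+\tau$ is an observation time and $s+\tau-t\ge T/4$. Let $u$ be the average of $u_t$ over $t\in\mathcal T$. As $u_t=P_{t/2}u_{t/2}$, Lemma \ref{lem_kernel} shows that $u$ and these $u_t$ are $\asymp1$ on $J$, with two bounded derivatives. The law of $(Y_t,Y_{t+\tau})$, averaged over $t\in\mathcal T$, is
\[
\nu(dy,dz)=u(y)k_\tau(y,z)\rho(dy)\rho(dz).
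\]
Split $J$ into $\lceil1/h\rceil$ intervals $J_1,J_2,\dots$ of equal length, and split the copies into two groups whose sizes differ by at most one.

Every empirical ratio $\wh A/\wh B$ below estimates a ratio $A/B$, with $B>0$, that lies in a compact interval depending only on $M,\Lambda,T,I_0$. We clip the empirical ratio to this interval, and give it any value there if $\wh B=0$. Separating the cases $\wh B\ge B/2$ and $\wh B<B/2$ shows that the error of the clipped ratio is at most
\begin{equation}\label{ratio}
C(|\wh A-A|+|\wh B-B|)/B.
\end{equation}

\noindent
{\bf Step 1: weights.} Let $\wh\nu$ be the empirical law of the pairs $(Y_t,Y_{t+\tau})$, $t\in\mathcal T$, in the first group. Define $w=0$ outside $J$ and
\[
w=\frac{\wh\nu(J_1\times J_k)}{\wh\nu(J_k\times J_1)}\quad\text{on }J_k,
\]
clipped to an interval $[1/C,C]$. Let $u_*$ be the value of $u$ at some point of $J_1$. By the symmetry of $k_\tau$, the same ratio for $\nu$ is an average of $u$ over $J_1$ divided by an average of $u$ over $J_k$. So it equals $u_*/u(y)+O(h)$ for $y\in J_k$. Also $\nu(J_j\times J_k)\asymp h^2$.

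For $s<t$ in $\mathcal T$, Lemma \ref{lem_kernel}(1) gives
\[
\mathbb P(Y_s\in J_j,\ Y_t\in J_j,\ Y_{s+\tau}\in J_k)\lesssim h^3(t-s)^{-1/2}.
\]
Averaging over $s,t$, with the diagonal terms included, and using \eqref{sizes},
\[
{\rm var}(\wh\nu(J_j\times J_k))\lesssim\frac1N\Big(\frac{h^2}m+h^3\Big)\lesssim h^6.
\]
By \eqref{ratio},
\begin{equation}\label{weights}
\E(\|uw-u_*\mathbf 1_J\|^2)\lesssim h^2.
\end{equation}

\noindent
{\bf Step 2: three scores.} We now condition on $w$. Let $Q_1,Q_2,Q_3$ be the averages, over the second group and over $t\in\mathcal T$, of
\[
\delta_{Y_t},\qquad w(Y_t)\delta_{Y_{t+\tau}},\qquad\mathbf 1_J(Y_{t+\tau})\delta_{Y_t}.
\]
The mean of $Q_i$ is $v_i\rho$, where
\[
v_1=u,\qquad v_2=P_\tau(uw),\qquad v_3=u\,P_\tau\mathbf 1_J.
\]
By Lemma \ref{lem_kernel}, each $v_i$ is $\asymp1$ on $J$, with two bounded derivatives. Moreover,
\[
\frac{v_1v_2}{v_3}=u_*+\frac{P_\tau(uw-u_*\mathbf 1_J)}{P_\tau\mathbf 1_J},
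\]
so Lemma \ref{lem_kernel}(3) gives
\begin{equation}\label{cancel}
\sup_J|(\log v_1+\log v_2-\log v_3)'|\lesssim\|uw-u_*\mathbf 1_J\|.
\end{equation}
Let $\psi$ be the tent on $J_k$, rescaled to height one, and let $S_{ik}$ be the clipped ratio $-Q_i(\psi')/Q_i(\psi)$. Define
\[
\overline a(x)=\tfrac12(S_{1k}+S_{2k}-S_{3k})\quad\text{for }\Psi(x)\in J_k,
\]
and let $\widetilde a$ be the nonincreasing rearrangement of $\overline a$ on $I_0$, extended by constants outside $I_0$.

The ratio estimated by $S_{ik}$ is $\int\psi(v_i\rho)'/\int\psi v_i\rho$. Its denominator is $\asymp h$, and it is an average of $\varphi'+(\log v_i)'$ over $J_k$. For $y\in J_k$ it therefore equals
\begin{equation}\label{bias}
\varphi'(y)+(\log v_i)'(y)+O\big(h+{\rm osc}_{J_k}\varphi'\big).
\end{equation}

\noindent
{\bf Step 3: variances.} By Jensen's inequality, ${\rm var}(Q_i(\psi))\lesssim h/N\le h^4$. For $Q_i(\psi')$, take the two terms of one copy indexed by $s\le t$ in $\mathcal T$. By the Markov property and reversibility, the expectation of their product is $\langle f_1\psi',P_{t-s}(f_2\psi')\rangle$, where
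\[
(f_1,f_2)=\begin{cases}
(u_s,\ 1)&\text{if }i=1,\\
(P_{s+\tau-t}[wP_{t-s}(wu_s)],\ 1)&\text{if }i=2,\\
(u_s,\ P_{s+\tau-t}[\mathbf 1_JP_{t-s}\mathbf 1_J])&\text{if }i=3.
\end{cases}
\]
All these functions are uniformly bounded and Lipschitz on $J$, by Lemma \ref{lem_kernel}(3). Let $g=(\psi\rho)'/\rho=\psi'+\psi\varphi'$. Each $f_j\psi'$ is then a bounded multiple of $g$ plus a bounded function supported in $J_k$. Hence $\|P_{(t-s)/2}(f_j\psi')\|^2\lesssim c_g(t-s)+h$, and by the Cauchy--Schwarz inequality,
\[
|\langle f_1\psi',P_{t-s}(f_2\psi')\rangle|\lesssim c_g(t-s)+h.
\]
We have $\|g\|^2\lesssim1/h$, and $\|g\|_{-1}^2\lesssim h$ by \eqref{dual}. Averaging over $s,t$ and using \eqref{covsum} with the step $T/m$,
\[
{\rm var}(Q_i(\psi'))\lesssim\frac1N\Big(\frac1{mh}+h\Big)\lesssim h^4.
\]
By \eqref{ratio}, $S_{ik}$ is within $O(h)$ of \eqref{bias} in expected absolute value. Together with \eqref{weights} and \eqref{cancel}, this gives
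\[
\E\int_{I_0}|\overline a(x)-a(x)|dx\lesssim h+h\sum_k{\rm osc}_{J_k}\varphi'\lesssim h,
\]
because $\varphi'$ is monotone and bounded on $J$. Rearrangement does not increase the $\mathbb L^1$-distance to a nonincreasing function (Chernozhukov et al.\ \cite{CFG09}), so $\widetilde a$ satisfies the same bound. \qed

\subsubsection{Proof of Lemma \ref{lem_kernel}}\label{sec_kernel}
(1) The bound on $\|k_t(y,\cdot)\|$ is \eqref{sobolev}. The other bound follows from $k_t(y,z)=\langle k_{t/2}(y,\cdot),k_{t/2}(z,\cdot)\rangle$.

(2) The kernel $k_t$ dominates the kernel of the process killed when $X$ reaches distance $1$ from $I_0$. On the corresponding interval, $\mathcal Gv=\frac12(\kappa v')'+\frac12\kappa\varphi'v'$ is uniformly elliptic with bounded coefficients. By Aronson \cite{A68}, the Dirichlet heat kernel of such an operator is bounded below at interior points, for times in a compact subset of $(0,\infty)$. The bound depends only on the bounds on the coefficients, the times, the length of the interval and the distance to its ends.

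(3) Let $v=P_tf$. By the spectral theorem, $\|\mathcal GP_{t/2}f\|\lesssim\|f\|$. So by \eqref{sobolev}, both $v$ and $\mathcal Gv=P_{t/2}\mathcal GP_{t/2}f$ are $O(\|f\|)$ on $J$. Since $(\kappa\rho v')'=2\rho\,\mathcal Gv$ and $\mathcal E(v)\lesssim\|f\|^2$, the function $\kappa\rho v'$ and its derivative are $O(\|f\|)$ on $J$. The claim follows because $\kappa\rho$ is Lipschitz and bounded below on $J$. \qed

\end{document}
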